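# Least Favorable Noise in Weak-Signal Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much harder estimation in an additive latent-variable model can become when standard Gaussian noise in $\mathbb R^d$ is replaced by another known noise law with the same covariance. Suppose that the latent signal is bounded and that the parameter is identified at moment order $r$. We prove that, as the signal strength $\beta$ tends to zero, no noise increases the sample complexity by more than a factor $C_r d^{\lfloor r/2\rfloor}$, after an arbitrarily small relaxation of the accuracy and confidence levels. The noise needs neither a density nor more than two moments. A matching lower bound shows that the exponent $\lfloor r/2\rfloor$ is sharp. For each $r\ge2$ we construct a linear model in which $O(d^{\lceil r/2\rceil}\beta^{-2r})$ samples suffice under Gaussian noise, but $\Omega(d^{r}\beta^{-2r})$ are necessary once the noise has a small random gain. The same worst-case loss occurs when distinguishing two signals in multi-reference alignment. The upper bound uses matrix resolvents as statistics, together with the factorization of completely bounded multilinear forms.

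## 1 Introduction

In Gaussian mixtures, multi-reference alignment and cryo-electron microscopy, each observation is a weak signal, transformed by an unobserved variable and buried in noise. If the noise is Gaussian and the parameter is first identified by moments of order $r$, the sample complexity at signal strength $\beta$ is of order $\beta^{-2r}$ [1, 4, 11]. Balanov, Bendory and Edidin [3] recently extended this law to a large class of non-Gaussian observation channels.

In their theory the noise law enters through a Gram matrix of likelihood coordinates, which they show to be positive definite for regular additive noise. They keep the dimension $d$ fixed, and list the effects of dimension and conditioning as an open direction. These effects decide whether sample sizes computed for Gaussian noise remain meaningful for other noise laws. This leads to the following question.

> Among all noise laws with the same covariance, how many more samples than the Gaussian can the worst one require?

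The answer is a factor of order $d^{\lfloor r/2\rfloor}$.

### 1.1 The additive weak-signal model

We observe $n$ independent copies of

$$Y=\beta\,s(Z;\theta)+\xi\in\mathbb R^d. \tag{1.1}$$

The latent variable $Z$ and the noise $\xi$ are independent, with known laws. The parameter lies in a compact subset $K$ of a compact set $\Theta\subset\mathbb R^m$. Errors are measured by a continuous pseudometric $d_{\rm eq}$, such as the distance between orbits. Throughout, $s$ is bounded and is continuous in $\theta$. The signal moments are $M_j(\theta)=\mathbb E\,s(Z;\theta)^{\otimes j}$.

Let $n^\star_\xi(\varepsilon,\delta;\beta)$ be the least $n$ for which

$$\inf_{\widehat\theta}\ \sup_{\theta\in K}\ P_{\theta,\beta}^{\otimes n}\big(d_{\rm eq}(\widehat\theta,\theta)>\varepsilon\big)\le\delta .$$

Estimators take values in $\Theta$ and may be randomized. We call $\xi$ *normalized* if $\mathbb E\,\xi\xi^\top\preceq I$, and *white* if it has mean zero and covariance $I$. The symbol $\gamma$ denotes a standard Gaussian vector.

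### 1.2 Main results

**Theorem 1.1 (Informal main theorem).** *Suppose that the moments of orders at most $r$ identify the parameter.*

1. *(Upper bound; see Theorem 3.1.) For every model (1.1), every normalized noise, and all $\varepsilon'>\varepsilon$ and $\delta'>\delta$,*
$$\limsup_{\beta\to0}\beta^{2r}n^\star_\xi(\varepsilon',\delta';\beta)\le C_r\,d^{\lfloor r/2\rfloor}\,\liminf_{\beta\to0}\beta^{2r}n^\star_\gamma(\varepsilon,\delta;\beta).$$
*If the noise has independent coordinates, the factor $d^{\lfloor r/2\rfloor}$ can be dropped.*

2. *(Matching lower bound; see Theorem 4.2.) For every $r\ge2$ and $d\ge1$, there are a linear model and a white Gaussian scale mixture $\zeta$ such that, for small fixed $\varepsilon$ and $\delta$,*
$$n^\star_\gamma\lesssim d^{\lceil r/2\rceil}\beta^{-2r},\qquad n^\star_\zeta\gtrsim d^{\,r}\beta^{-2r}.$$
*These bounds hold for all $\beta$ below a threshold independent of $d$.*

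The noise in part 2 satisfies the regularity conditions that [3] places on additive noise. Thus the fixed-accuracy upper bound of [3] extends to every noise of finite variance, but its constant cannot be made comparable to the Gaussian one uniformly in $d$, even under the original assumptions.

### 1.3 Motivating examples

**Random gain.** Under Gaussian noise, the energy per coordinate fluctuates by about $d^{-1/2}$, so it is a very accurate statistic. If the noise variance varies by one percent between observations, this accuracy no longer improves with $d$. A moment of order $r$ can contain $\lfloor r/2\rfloor$ factors of the energy, and each costs a factor $d$.

**Multi-reference alignment.** Two signals with equal means and power spectra are distinguished through their bispectra. A stationary white noise whose skewness varies between observations can mask this difference. For well-conditioned spectra it raises the sample complexity from $O(d\beta^{-6})$ to $\Omega(d^2\beta^{-6})$ as $\beta\to0$ (Theorem 5.1).

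### 1.4 Related work

At order one, Gaussian noise is least favorable because it minimizes Fisher information at a given covariance. The same fact makes it the hardest noise in spiked Wigner models [12]. Higher derivatives of the likelihood appear in Bhattacharyya's bounds [5] and in the higher-order Fisher information of Lions and Toscani [9]. Bobkov [6] proves lower bounds for the latter on the real line, including Cramér–Rao inequalities involving moments of order $2r$.

Applying one-dimensional bounds to linear projections controls only the injective norm of a moment tensor. This loses a factor of order $d^{r-1}$ for random tensors, which is too large once $r\ge3$. We use instead the factorization theorem of Christensen and Sinclair [7], as extended by Paulsen and Smith [10]. Arunachalam, Briët and Palazuelos [2] used the same theorem to characterize quantum query algorithms.

That an uncertain noise level defeats energy detection is familiar from the SNR walls of Tandra and Sahai [14]. Our lower bound develops this mechanism at every order. High-dimensional multi-reference alignment with Gaussian noise is studied in [13]. To our knowledge, the worst-case dependence on dimension over all noise laws was not previously known for any $r\ge3$.

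### 1.5 Notation

Let $\mathcal S_j$ be the space of real symmetric tensors of order $j$ on $\mathbb R^d$. We give $\mathcal S=\mathcal S_1\oplus\dots\oplus\mathcal S_r$ the Euclidean norm

$$|T|^2=\sum_{j=1}^r\|T_j\|_F^2/j!,$$

with inner product $(\cdot,\cdot)$. Covariances on $\mathcal S$ refer to this inner product. The usual entrywise inner product is $\langle\cdot,\cdot\rangle$. The class $C_b^\infty$ consists of bounded smooth functions whose derivatives of every order are bounded. We write $P_0$ for the law of the noise and $L_\theta=dP_{\theta,\beta}/dP_0$ when this ratio exists. Positive constants $c_r,C_r$ depend only on $r$ and may change between occurrences.

## 2 Likelihood geometry under arbitrary noise

### 2.1 The information form

A general noise has no likelihood expansion, so we define its Gram form by duality.

**Definition 2.1.** For $g\in C_b^\infty$ and $T\in\mathcal S$, put

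$$D_\xi g[T]=\sum_{j=1}^r\frac1{j!}\,\mathbb E\langle T_j,\nabla^jg(\xi)\rangle .$$

Define

$$J_\xi(T)=\sup\big\{D_\xi g[T]^2:\ g\in C_b^\infty,\ \mathbb E\,g(\xi)^2\le1\big\},\qquad \lambda_r(\xi)=\inf_{|T|=1}J_\xi(T).$$

Both quantities may be infinite.

We call a noise *regular* if its moment-generating function is finite near zero and it has the form $\xi=W+\Sigma^{1/2}\gamma$, where $(W,\Sigma)$ is independent of $\gamma$ and $\Sigma\succeq I/2$. All our lower bounds use regular noise.

**Lemma 2.2 (Regular noise).** *Let $\xi$ be regular, with density $f$. For every finite $p\ge1$, the map*

$$x\mapsto f(\cdot-x)/f=1+\sum_{j\ge1}\langle Q_j,x^{\otimes j}\rangle$$

*is entire with values in $L^p(P_0)$, and $\sup_\theta\|L_\theta^{-1}-1\|_{L^p(P_0)}=O(\beta)$. Moreover,*

$$J_\xi(T)=\Big\|\sum_{j\le r}\langle Q_j,T_j\rangle\Big\|^2_{L^2(P_0)} .$$

Regular noise therefore meets Assumptions 2.3 and 2.4 of [3], as well as the conditions on the noise in Section 5.2 of that paper. For Gaussian noise, $Q_j=H_j/j!$ with $H_j$ the Hermite tensor, and $J_\gamma(T)=|T|^2$. Hence $\lambda_r(\xi)$ is the least eigenvalue of the cross-order Gram matrix of $Q_1,\dots,Q_r$, in a basis in which the Gaussian matrix is the identity.

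### 2.2 Uniform conditioning

Call a tuple $A=(A_1,\dots,A_d)$ of complex square matrices *admissible* if

$$\sum_aA_a^*A_a\preceq I\qquad\text{and}\qquad\sum_aA_aA_a^*\preceq I .$$

For $T\in\mathcal S_j$, define

$$\|T\|_{\rm cb}=\sup\Big\|\sum_{a_1,\dots,a_j}T_{a_1\dots a_j}A^1_{a_1}\cdots A^j_{a_j}\Big\|_{\rm op},$$

where $A^1,\dots,A^j$ range over admissible tuples of any common size. The next lemma is the source of the exponent in our results.

**Lemma 2.3.** *For $T\in\mathcal S_j$, we have $\|T\|_F^2\le4^j\,d^{\lfloor j/2\rfloor}\,\|T\|^2_{\rm cb}$.*

**Theorem 2.4 (Uniform conditioning).** *For every $T\in\mathcal S$ there is $g\in C_b^\infty$, with $|g|\le1$, such that*

$$D_\xi g[T]\ge c_r\max_{j\le r}\|T_j\|_{\rm cb}$$

*for all normalized $\xi$ simultaneously. Consequently, every normalized noise satisfies $\lambda_r(\xi)\ge c_r\,d^{-\lfloor r/2\rfloor}$.*

The function $g$ is built from a matrix entry of the resolvent $(I-i\tau\sum_ay_aA_a)^{-1}$, for a suitable self-adjoint admissible tuple. The three preceding results are proved in Appendix A.

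### 2.3 Bounded dual coordinates

In [3], signal moments are extracted by Appell polynomials, which need not be integrable under our assumptions. The following bounded statistics replace them.

**Lemma 2.5.** *If $0<\lambda<\lambda_r(\xi)$, there is $\psi\in C_b^\infty(\mathbb R^d;\mathcal S)$ with*

$$\mathbb E\,\psi(\xi)=0,\qquad D_\xi\psi[T]=T\ \text{ for all }T\in\mathcal S,\qquad\operatorname{Cov}\psi(\xi)\preceq\lambda^{-1}I .$$

Tensorizing them shows that any loss growing with $d$ requires dependence between the noise coordinates.

**Proposition 2.6.** *If $\xi$ is normalized and has independent coordinates, then $\lambda_r(\xi)\ge c_r$.*

Both statements are proved in Appendix B.

## 3 Recovery under arbitrary noise

The next theorem, proved in Appendix C, turns conditioning into a comparison of minimax sample complexities.

**Theorem 3.1 (Comparison with Gaussian noise).** *Consider (1.1) with normalized noise $\xi$. Let $r\ge1$, $0<\varepsilon<\varepsilon'$ and $0<\delta<\delta'<1$. Suppose that*

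$$N=\liminf_{\beta\to0}\beta^{2r}n^\star_\gamma(\varepsilon,\delta;\beta)<\infty .$$

*Then*

$$\limsup_{\beta\to0}\beta^{2r}n^\star_\xi(\varepsilon',\delta';\beta)\le\frac N{\lambda_r(\xi)}\le C_r\,d^{\lfloor r/2\rfloor}N .$$

*If $\xi$ has independent coordinates, the last bound improves to $C_rN$.*

In the setting of [3], $N$ is finite when $r$ is the global identifiability order $r_{\rm glob}$ and $K$ consists of generic parameters [3, Theorem 3.9]. The constant $C_r$ does not depend on the latent model, the number of parameters, or the accuracy and confidence levels.

## 4 A matching lower bound

Fix $0<\eta\le1/2$. Let $X$ have density proportional to $\exp(-\frac1x-\frac1{1-x})$ on $(0,1)$, independently of $\gamma$, and put

$$V=1+\eta(2X-1),\qquad\zeta=\sqrt V\,\gamma. \tag{4.1}$$

The noise $\zeta$ is white, regular and rotation invariant. Its conditional variance lies in $[1-\eta,1+\eta]$.

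**Model 4.1 (Unknown amplitudes in random directions).** Let $r\ge2$ and $K=\Theta=[-1,1]^r$. Let $\iota$ be uniform on $\{1,\dots,r\}$, and let $U_0$ be independent of $\iota$ and uniform on the unit sphere of $\mathbb R^d$. Set

$$U=U_0+d^{-1/2}e_1,\qquad Z=(\iota,U),\qquad s(Z;\theta)=\theta_\iota U .$$

The loss $d_{\rm eq}$ is Euclidean distance modulo permutations.

The signal is linear in $\theta$ and has norm at most two. Its moments are

$$M_j(\theta)=m_j(\theta)B_j,\qquad m_j(\theta)=\frac1r\sum_k\theta_k^j,\qquad B_j=\mathbb E\,U^{\otimes j}\ne0 .$$

The first $r$ power sums determine $\theta$ up to permutation, and the first $r-1$ generically do not. Thus $r_{\rm glob}=r$.

**Theorem 4.2 (Lower bound under a random gain).** *In Model 4.1, let $0<\varepsilon<\sin^2(\pi/(2r))$, $0<\delta\le1/8$ and $0<\beta\le\sqrt\eta/9$. For every $d\ge1$,*

$$n^\star_\gamma(\varepsilon,\delta;\beta)\le C_{r,\varepsilon}\,d^{\lceil r/2\rceil}\beta^{-2r}\log(1/\delta),$$

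$$n^\star_\zeta(\varepsilon,\delta;\beta)\ge c_{r,\eta}\,d^{\,r}\beta^{-2r}\log(1/\delta).$$

*Moreover, $\lambda_r(\zeta)\le C_{r,\eta}\,d^{-\lfloor r/2\rfloor}$.*

The proof is in Appendix D. Taking both $(\varepsilon,\delta)$ and $(\varepsilon',\delta')$ in the stated range shows that the power of $d$ in Theorem 3.1 is optimal. Together with Theorem 2.4, the last assertion gives

$$\inf_{\xi\ \rm white}\lambda_r(\xi)\asymp_r d^{-\lfloor r/2\rfloor}.$$

## 5 Applications to orders two and three

The results of this section are proved in Appendix E.

### 5.1 Multi-reference alignment

Let $s(Z;\theta)=\mathcal T_Z\theta$, where $\mathcal T_Z$ is a uniformly random cyclic shift of $\mathbb R^d$, and let $d_{\rm eq}$ be the distance between orbits. Write $(\mathcal F\theta)_k=\sum_a\theta_ae^{-2\pi iak/d}$.

**Theorem 5.1.** *Let $\theta,\theta'$ have equal means and satisfy*

$$0<\kappa\le|(\mathcal F\theta)_k|=|(\mathcal F\theta')_k|\le1\quad\text{for all }k .$$

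*Let $K=\{\theta,\theta'\}$, $0<2\varepsilon<d_{\rm eq}(\theta,\theta')$ and $0<\delta\le1/8$. For $0<\beta\le1$,*

$$n^\star_\gamma(\varepsilon,\delta;\beta)\le C\kappa^{-6}\varepsilon^{-2}\,d\,\beta^{-6}\log(1/\delta).$$

*On the other hand, there is a regular, white, shift-invariant noise $\xi$, depending on the pair, for which*

$$\liminf_{\beta\to0}\beta^6n^\star_\xi(\varepsilon,\delta;\beta)\ge c\,d^2\log(1/\delta).$$

*The constants $c$ and $C$ are absolute.*

For fixed $\kappa$ and $\varepsilon$, the loss is of order $d$, the largest that Theorem 3.1 permits at order three. An example, for $d\ge3$, is $\theta=e_1$ and $\theta'=\frac2d\mathbf 1-e_1$. Here $\kappa=1$ and $d_{\rm eq}(\theta,\theta')^2=2-4/d$.

### 5.2 Second-order models

At order two, the least favorable information can be found for each tensor. It replaces the Frobenius norm by the operator norm.

**Proposition 5.2.** *For $T\in\mathcal S_2$, we have $\inf_\xi J_\xi(T)\asymp\|T\|_{\rm op}^2$, with absolute constants. The infimum may be taken over normalized noise or over regular white noise.*

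## 6 Discussion and outlook

**Scope.** Gaussian sample sizes are reliable up to a constant depending on $r$ when the noise has independent coordinates. If the coordinates are only uncorrelated, they can be too small by a factor of order $d^{\lfloor r/2\rfloor}$. The upper bound assumes a known noise law and lets $\beta\to0$ at each fixed $d$. Theorem 4.2 holds jointly in $\beta$ and $d$. We make no claim about the computational cost of the estimators.

**Future research directions.** At order three we have found the worst ratio over all tensors, but not the value of $\inf_\xi J_\xi(T)$ for each $T$. We do not know whether it is comparable to $\|T\|_{\rm cb}^2$. It would also be useful to have a version of Theorem 3.1 with an explicit range of $\beta$, and one in which the accuracy shrinks with $\beta$.

# Appendix

**Appendix organization.** Appendix A proves the conditioning bound, and Appendix B constructs the dual coordinates. Appendix C proves the comparison theorem. Appendices D and E treat the lower bound and the applications.

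## A Likelihood geometry under arbitrary noise

### A.1 Proof of Lemma 2.2

Put $\ell_x=\exp(x^\top\Sigma^{-1/2}\gamma-\frac12x^\top\Sigma^{-1}x)$. Conditioning on $(W,\Sigma)$ gives

$$\mathbb E\,g(\xi+x)=\mathbb E[g(\xi)\ell_x], \tag{A.1}$$

so $f(\xi-x)/f(\xi)=\mathbb E[\ell_x\mid\xi]$. For complex $x$ we have

$$|\ell_x^{\pm1}|\le\exp\big(\sqrt2\,\|x\|\|\gamma\|+\|x\|^2\big).$$

Thus $x\mapsto\ell_x$ is entire in every $L^p$, and conditional expectation preserves this property.

Next, $L_\theta=\mathbb E[\ell_{\beta s(Z;\theta)}\mid\xi]$. By Jensen's inequality, $L_\theta^{-1}$ is bounded in every $L^p$, uniformly in $\theta$ and $\beta\le1$. Hölder's inequality applied to $L_\theta^{-1}(1-L_\theta)$ gives the reciprocal bound.

Finally, differentiating (A.1) at zero gives $D_\xi g[T]=\mathbb E\big[g(\xi)\sum_j\langle Q_j(\xi),T_j\rangle\big]$. The formula for $J_\xi$ follows because $C_b^\infty$ is dense in $L^2(P_0)$. ∎

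### A.2 Completely bounded forms

We use the following theorem [7, 10].

**Theorem A.1 (Christensen–Sinclair, Paulsen–Smith).** *Let $E$ be a subspace of a unital $C^*$-algebra $\mathcal A$, and let $\varphi:E^j\to\mathbb C$ be multilinear. Suppose that, for every $n$ and all $X^1,\dots,X^j\in M_n(E)$ of norm at most one, the matrix with $(p,q)$ entry*

$$\sum_{k_1,\dots,k_{j-1}}\varphi\big(X^1_{pk_1},X^2_{k_1k_2},\dots,X^j_{k_{j-1}q}\big)$$

*has norm at most one. Then there are $*$-representations $\pi_l$ of $\mathcal A$ on Hilbert spaces $\mathcal H_l$, for $1\le l\le j$, and contractions $\Lambda_l:\mathcal H_{l+1}\to\mathcal H_l$, for $0\le l\le j$, with $\mathcal H_0=\mathcal H_{j+1}=\mathbb C$, such that*

$$\varphi(y_1,\dots,y_j)=\Lambda_0\pi_1(y_1)\Lambda_1\cdots\pi_j(y_j)\Lambda_j\qquad(y_1,\dots,y_j\in E).$$

Let $E_{ab}$, for $0\le a,b\le d$, be the matrix units of $\mathcal A=M_{d+1}(\mathbb C)$. Let $E$ be spanned by $x_a=E_{a0}+E_{0a}$, for $1\le a\le d$. The matrix $\sum_aA_a\otimes x_a$ consists of one off-diagonal block row and one off-diagonal block column. It is therefore a contraction exactly when $A$ is admissible.

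For $0\ne T\in\mathcal S_j$, apply Theorem A.1 to the form with coefficients $T/\|T\|_{\rm cb}$. This gives

$$T_{a_1\dots a_j}=\|T\|_{\rm cb}\,\Lambda_0\pi_1(x_{a_1})\Lambda_1\cdots\pi_j(x_{a_j})\Lambda_j. \tag{A.2}$$

Since $*$-representations are completely contractive, we also have

$$\Big\|\sum_aA_a\otimes\pi_l(x_a)\Big\|\le1\quad\text{for every admissible }A. \tag{A.3}$$

### A.3 Proof of Lemma 2.3

For a tuple $D$ of operators, write

$$\operatorname{col}(D)=\Big\|\sum_aD_a^*D_a\Big\|,\qquad\operatorname{row}(D)=\Big\|\sum_aD_aD_a^*\Big\| .$$

Consider a tensor with entries $\Lambda_0D^1_{a_1}\Lambda_1\cdots D^j_{a_j}\Lambda_j$. Repeated use of $\sum_a\|D_az\|^2\le\operatorname{col}(D)\|z\|^2$ bounds its squared Frobenius norm by $\prod_l\operatorname{col}(D^l)$. Taking adjoints bounds the same quantity by $\prod_l\operatorname{row}(D^l)$.

Substitute $x_a=E_{a0}+E_{0a}$ in (A.2). This writes $T/\|T\|_{\rm cb}$ as a sum of $2^j$ such tensors, whose factors are of two types:

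- the tuple $(\pi_l(E_{a0}))_a$, with $\operatorname{col}\le d$ and $\operatorname{row}\le1$;
- the tuple $(\pi_l(E_{0a}))_a$, with $\operatorname{col}\le1$ and $\operatorname{row}\le d$.

A term with $k$ factors of the first type has squared Frobenius norm at most $\min(d^k,d^{j-k})\le d^{\lfloor j/2\rfloor}$. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 2.4

Assume $T\ne0$, and write $t_l=\|T_l\|_{\rm cb}$.

**Step 1: a scale at which one order dominates.** Put $b=(r+1)2^{r+2}$ and consider the scales $\tau=b^{-2k-1}$, for $0\le k\le\binom r2$. For two distinct orders with $t_l,t_{l'}>0$, the ratio $\tau^lt_l/(\tau^{l'}t_{l'})$ changes monotonically, by a factor of at least $b^2$ between successive scales. It therefore lies in $(1/b,b)$ for at most one scale. There are more scales than pairs of orders, so for some scale $\tau\le1/b$ and some $j$,

$$\tau^lt_l\le\tau^jt_j/b\qquad\text{for all }l\ne j. \tag{A.4}$$

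**Step 2: the statistic.** Choose admissible $A^1,\dots,A^j$ and unit vectors $u_0,v_0$ such that

$$\sum(T_j)_{a_1\dots a_j}\,u_0^*A^1_{a_1}\cdots A^j_{a_j}v_0$$

is real and at least $\frac34t_j$. Let $N_a$ be the block matrix, with blocks indexed by $0,\dots,j$, whose $(l-1,l)$ block is $A^l_a$ and whose other blocks vanish. The tuples $(N_a)$ and $(N_a^*)$ are admissible. By convexity, so is the self-adjoint tuple $A_a=(N_a+N_a^*)/2$.

Place $u_0$ in block $0$ and $v_0$ in block $j$ to obtain unit vectors $u,v$. Only one path of length $j$ joins these blocks. Hence

$$\sum(T_j)_{a_1\dots a_j}\,u^*A_{a_1}\cdots A_{a_j}v\ge\tfrac34\,2^{-j}t_j. \tag{A.5}$$

Define

$$A(y)=\sum_ay_aA_a,\qquad R=R(y)=(I-i\tau A(y))^{-1},\qquad g(y)=\operatorname{Re}\big(i^{-j}u^*R(y)v\big).$$

Since $A(y)$ is self-adjoint, $\|R\|\le1$ and $|g|\le1$. The resolvent expansion shows that $g\in C_b^\infty$ and that

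$$\frac1{l!}\langle T_l,\nabla^lR(y)\rangle=(i\tau)^l\sum(T_l)_{a_1\dots a_l}(RA_{a_1})\cdots(RA_{a_l})R. \tag{A.6}$$

The tuple $(RA_a)_a$ is admissible for every $y$. Thus (A.6) has norm at most $\tau^lt_l$.

**Step 3: removing the resolvents at order $j$.** Using $R-I=i\tau RA(y)$, we have the telescoping identity

$$
\begin{aligned}
&(RA_{a_1})\cdots(RA_{a_j})R-A_{a_1}\cdots A_{a_j}\\
&\qquad=i\tau\sum_{k=0}^j(RA_{a_1})\cdots(RA_{a_k})\,RA(y)\,A_{a_{k+1}}\cdots A_{a_j}.
\end{aligned}\tag{A.7}
$$

Factor $T_j$ as in (A.2), and put

$$\widetilde\Lambda_l=I\otimes\Lambda_l,\qquad S_l=\sum_aA_a\otimes\pi_l(x_a),\qquad S'_l=\sum_aRA_a\otimes\pi_l(x_a).$$

All of these are contractions, by (A.3). Contract the $k$th product in (A.7) with $T_j$, and apply $u^*$ and $v$. The result is

$$t_j\,(u\otimes1)^*\big(\widetilde\Lambda_0S_1'\cdots\widetilde\Lambda_{k-1}S'_k\big)(R\otimes I)\,(A(y)\otimes I)\,z_k,$$

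where

$$z_k=\widetilde\Lambda_kS_{k+1}\widetilde\Lambda_{k+1}\cdots S_j\widetilde\Lambda_j(v\otimes1).$$

Its modulus is at most $t_j\|(A(y)\otimes I)z_k\|$. The vector $z_k$ has norm at most one and does not depend on $y$. Since $\mathbb E\,\xi\xi^\top\preceq I$,

$$\mathbb E\|(A(\xi)\otimes I)z_k\|^2\le\sum_a\|(A_a\otimes I)z_k\|^2\le1 .$$

Combining this with (A.5)–(A.7) gives

$$\frac1{j!}\mathbb E\langle T_j,\nabla^jg(\xi)\rangle\ge\tau^jt_j\Big(\tfrac34\,2^{-j}-(j+1)\tau\Big)\ge2^{-r-1}\tau^jt_j .$$

**Step 4: conclusion.** By (A.4) and (A.6), the other orders contribute at most $(r-1)\tau^jt_j/b\le2^{-r-2}\tau^jt_j$ in absolute value. Therefore

$$D_\xi g[T]\ge2^{-r-2}\max_l\tau^lt_l\ge c_r\max_lt_l,$$

because $\tau$ is bounded below in terms of $r$. The bound on $\lambda_r(\xi)$ now follows from Lemma 2.3. ∎

## B Bounded dual coordinates

### B.1 Proof of Lemma 2.5

For each unit $T$, some $g$ with $\mathbb E\,g(\xi)^2\le1$ satisfies $D_\xi g[T]^2>\lambda$. This inequality persists near $T$. By compactness of the unit sphere, there are finitely many such functions $g_1,\dots,g_q$ and a number $\alpha>0$ with

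$$\max_kD_\xi g_k[T]^2\ge(1+\alpha)\lambda|T|^2\qquad\text{for all }T .$$

Let $\mathbf g=(g_1,\dots,g_q)$, let $D:\mathcal S\to\mathbb R^q$ be the linear map $D_\xi\mathbf g$, and put $\Gamma=\operatorname{Cov}\mathbf g(\xi)+\alpha I$. Cauchy–Schwarz gives

$$x^\top\Gamma^{-1}x\ge x_k^2/\Gamma_{kk}\ge x_k^2/(1+\alpha).$$

Hence $G=D^\top\Gamma^{-1}D\succeq\lambda I$. The function

$$\psi=G^{-1}D^\top\Gamma^{-1}\big(\mathbf g-\mathbb E\,\mathbf g(\xi)\big)$$

is centered and satisfies $D_\xi\psi=\mathrm{id}$. Its covariance is at most $G^{-1}\preceq\lambda^{-1}I$. ∎

### B.2 Proof of Proposition 2.6

Apply Theorem 2.4 and Lemma 2.5 in dimension one to each coordinate $\xi_a$, and set $\psi_{a,0}=1$. We obtain functions satisfying

$$\mathbb E\,\psi_{a,l}^{(j)}(\xi_a)/j!=\mathbf 1_{j=l},\qquad\mathbb E\,\psi_{a,l}(\xi_a)^2\le C_r\qquad(0\le j,l\le r).$$

For a multi-index $\alpha$ of total degree between $1$ and $r$, let $g_\alpha(y)=\prod_a\psi_{a,\alpha_a}(y_a)$. Let $T_\alpha$ be the entry of $T$ whose indices have multiplicities $\alpha$. Independence gives $D_\xi g_\alpha[T]=T_\alpha$.

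Each $g_\alpha$ has at most $r$ nonconstant factors, so its second moment is at most $C_r$. Functions whose multi-indices have different supports are orthogonal, and at most $r^r$ multi-indices share a support. Thus $g=\sum_\alpha T_\alpha g_\alpha$ satisfies

$$D_\xi g[T]=\sum_\alpha T_\alpha^2,\qquad\mathbb E\,g(\xi)^2\le C_r\sum_\alpha T_\alpha^2 .$$

Since $|T|^2=\sum_\alpha T_\alpha^2/\alpha!\le\sum_\alpha T_\alpha^2$, it follows that $J_\xi(T)\ge c_r|T|^2$. ∎

## C Proof of Theorem 3.1

Fix $t>N$, $0<\lambda<\lambda_r(\xi)$ and $t'>t/\lambda$. It suffices to construct an estimator for the noise $\xi$ that uses $(t'+o(1))\beta^{-2r}$ samples. The remaining claims then follow from Theorem 2.4 and Proposition 2.6.

Write $M_{<r}=(M_1,\dots,M_{r-1})$, and let $F_\mu=\{\theta\in K:M_{<r}(\theta)=\mu\}$. When $r=1$, the only such fiber is $K$.

### C.1 The Gaussian limit experiment

We first use Le Cam's standard limit argument to prove the following claim.

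*For every nonempty fiber $F_\mu$, there is a randomized rule $\varphi_\mu$ such that*

$$\mathbb P\big(d_{\rm eq}(\varphi_\mu(X),\theta)>\varepsilon\big)\le\delta\quad\text{whenever }\theta\in F_\mu\text{ and }X\sim\mathcal N(M_r(\theta),I/t)\text{ on }\mathcal S_r. \tag{C.1}$$

Along a sequence $\beta\to0$, there are estimators $\widehat\theta_n$ for Gaussian noise, with $n=\lfloor t\beta^{-2r}\rfloor$, whose error probability at accuracy $\varepsilon$ is at most $\delta+o(1)$ on $K$.

Fix $\theta_0\in F_\mu$. For $\theta\in F_\mu$, put $h=M_r(\theta)-M_r(\theta_0)$. By Lemma 2.2 and Hölder's inequality,

$$\rho:=L_\theta/L_{\theta_0}-1=\beta^r(h,H_r)+O(\beta^{r+1})$$

in every $L^p(P_{\theta_0,\beta})$. Also $\mathbb E_{\theta_0}\rho=0$. Under $\theta_0$, the Lyapunov central limit theorem gives

$$\Xi_n:=\beta^r\sum_{k\le n}\big(H_r(Y_k)-\mathbb E_{\theta_0}H_r(Y)\big)\Rightarrow\mathcal N(0,tI).$$

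Moreover, $\sum_k\rho(Y_k)=(h,\Xi_n)+o_P(1)$, while $\sum_k\rho(Y_k)^2\to t|h|^2$ and $\sum_k|\rho(Y_k)|^3\to0$ in probability. The log-likelihood ratio of $\theta$ against $\theta_0$ is therefore

$$(h,\Xi_n)-\tfrac12t|h|^2+o_P(1).$$

Since $\Theta$ is compact, $(\widehat\theta_n,\Xi_n)$ converges in law under $\theta_0$, along a subsequence, to a pair $(\widehat\theta,\Xi)$. Consider the Markov kernel given by the conditional law of $\widehat\theta$ given $\Xi$. By Le Cam's third lemma [15, Theorem 6.6], under each $\theta\in F_\mu$ the law of $\widehat\theta_n$ converges to the image of $\mathcal N(th,tI)$ under this kernel.

Let $\varphi_\mu(X)$ be the result of applying the kernel to $t(X-M_r(\theta_0))$. The set $\{d_{\rm eq}(\cdot,\theta)>\varepsilon\}$ is open, so the portmanteau theorem gives (C.1).

### C.2 Simulating the limit experiment

Now let the noise be $\xi$, and take $\psi=(\psi_1,\dots,\psi_r)$ from Lemma 2.5. Taylor's theorem and the boundedness of $s$ give, uniformly on $K$,

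$$\mathbb E_\theta\,\psi_j(Y)=\beta^jM_j(\theta)+O(\beta^{r+1}),\qquad\operatorname{Cov}_\theta\psi(Y)\to\operatorname{Cov}\psi(\xi).$$

Use a first batch of $\lceil\beta^{-2r+1}\rceil$ observations to average $\beta^{-j}\psi_j$ for $j<r$. The resulting estimate $\widehat M_{<r}$ has root-mean-square error $O(\sqrt\beta)$, uniformly on $K$.

Use a second batch of $\lceil t'\beta^{-2r}\rceil$ observations to average $\beta^{-r}\psi_r$, and call the result $\widehat M_r$. Along any sequence of parameters in $K$, the central limit theorem gives

$$\widehat M_r-M_r(\theta)\Rightarrow\mathcal N(0,\Gamma_r/t'),\qquad\Gamma_r=\operatorname{Cov}\psi_r(\xi)\preceq I/\lambda .$$

The matrix $I/t-\Gamma_r/t'$ is positive definite. Add to $\widehat M_r$ an independent centered Gaussian vector with this covariance, and call the sum $\widetilde X$. The density of $\widetilde X-M_r(\theta)$ converges pointwise to that of $\mathcal N(0,I/t)$. By Scheffé's lemma, and because the sequence of parameters was arbitrary,

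$$\sup_{\theta\in K}\operatorname{TV}\big(\operatorname{Law}_\theta(\widetilde X),\,\mathcal N(M_r(\theta),I/t)\big)\to0. \tag{C.2}$$

### C.3 Combining the fibers

Fix $\delta<\delta''<\delta'$. The law $\mathcal N(M_r(\theta),I/t)$ is continuous in $\theta$ in total variation. By (C.1) and the triangle inequality, $\varphi_\mu$ has error probability at most $\delta''$ at accuracy $\varepsilon'$ on a neighborhood of $F_\mu$ in $K$. By compactness, this neighborhood contains

$$\{\theta\in K:|M_{<r}(\theta)-\mu|<3\varrho_\mu\}$$

for some $\varrho_\mu>0$.

Cover $M_{<r}(K)$ by finitely many open balls with centers $\mu$ and radii $\varrho_\mu$. Select the first center satisfying $|\widehat M_{<r}-\mu|<2\varrho_\mu$, and return $\varphi_\mu(\widetilde X)$. If there is none, return any point.

With probability tending to one uniformly on $K$, a center is selected and lies within $3\varrho_\mu$ of $M_{<r}(\theta)$. The selection is independent of $\widetilde X$. By (C.2), the error probability is at most $\delta''+o(1)$, which is below $\delta'$ for small $\beta$. ∎

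## D Proof of Theorem 4.2

### D.1 Two standard estimates

If $\theta,\theta'\in K$ satisfy $d_{\rm eq}(\theta,\theta')>2\varepsilon$ and $\delta\le1/8$, the two-point method [3, Appendix B] gives

$$n^\star\,D_{\rm KL}(P_{\theta,\beta}\|P_{\theta',\beta})\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta. \tag{D.1}$$

Next, suppose that the noise is Gaussian and $\|\beta s\|\le2$. Then $\|L_\theta\|_{L^2(P_0)}\le e^2$. For $B\in\mathcal S_j$, hypercontractivity [8, Theorem 5.10] bounds $\|\langle H_j,B\rangle\|_{L^4(P_0)}^2$ by $3^jj!\|B\|_F^2$. The Hermite translation identity and Cauchy–Schwarz then give

$$\mathbb E_\theta\langle H_j(Y),B\rangle=\beta^j\langle M_j(\theta),B\rangle,\qquad\operatorname{Var}_\theta\langle H_j(Y),B\rangle\le e^23^jj!\,\|B\|_F^2. \tag{D.2}$$

### D.2 The Gaussian upper bound

The moments of the uniform law on the sphere give

$$\frac{\langle B_j,\omega^{\otimes j}\rangle}{j!}=\sum_{q+2l=j}\frac{d^{-q/2}\,\omega_1^q}{q!}\cdot\frac{\|\omega\|^{2l}}{2^l\,l!\,d(d+2)\cdots(d+2l-2)}. \tag{D.3}$$

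All coefficients of this polynomial are nonnegative. The term with $l=\lfloor j/2\rfloor$ contains at least $d^l/l!$ monomials, each with coefficient at least $c_jd^{-j/2}$. Therefore

$$\|B_j\|_F^2\ge c_j\,d^{-\lceil j/2\rceil}. \tag{D.4}$$

By (D.2), for $j\le r$ the statistic $\langle H_j(Y),B_j\rangle/(\beta^j\|B_j\|_F^2)$ has mean $m_j(\theta)$ and variance at most $C_rd^{\lceil r/2\rceil}\beta^{-2r}$.

By compactness, there is $\sigma>0$, depending only on $r$ and $\varepsilon$, such that

$$d_{\rm eq}(\theta,\theta')\ge\varepsilon\quad\Longrightarrow\quad\max_{j\le r}|m_j(\theta)-m_j(\theta')|\ge\sigma .$$

With $C_{r,\varepsilon}d^{\lceil r/2\rceil}\beta^{-2r}\log(1/\delta)$ samples, median-of-means estimates all $r$ power sums to within $\sigma/3$, with probability at least $1-\delta$. On this event, a parameter whose power sums are closest to the estimates in the maximum norm is within $\varepsilon$ of the truth.

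### D.3 Likelihood coordinates under a random gain

Let $p$ be the density of $V$. It is smooth on $\mathbb R$ and compactly supported. We claim that, for an absolute constant $C$ and all $l\ge0$,

$$\Big(\int\frac{(p^{(l)})^2}{p}\Big)^{1/2}\le C\,(10/\eta)^l\,(l!)^2. \tag{D.5}$$

The variable $X$ in (4.1) has density $p_0=ce^{-w}$, where $w(x)=\frac1x+\frac1{1-x}$. Fix $x\in(0,1)$. The complex disc with center $x$ and radius $1/(5w(x))$ has radius at most $\min(x,1-x)/5$, so $\operatorname{Re}w(z)\ge\frac34w(x)$ on it. Cauchy's estimate gives $|p_0^{(l)}|\le c\,l!\,(5w)^le^{-3w/4}$. Hence

$$\frac{(p_0^{(l)})^2}{p_0}\le c\,(l!)^2\,10^{2l}(w/2)^{2l}e^{-w/2}\le c\,(l!)^2\,10^{2l}(2l)!\le c\,20^{2l}(l!)^4 .$$

Rescaling by $2\eta$ proves (D.5).

For $g\in C_b^\infty$, the heat equation reads $\partial_v\,\mathbb E\,g(\sqrt v\gamma)=\frac12\mathbb E\,\Delta g(\sqrt v\gamma)$. Integrating by parts $l$ times in $v$ and $q$ times in $\gamma_1$ gives

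$$\mathbb E\,\partial_1^q\Delta^lg(\zeta)=(-2)^l\,\mathbb E\Big[g(\zeta)\,V^{-q/2}\mathrm{He}_q(\gamma_1)\,\frac{p^{(l)}}{p}(V)\Big].$$

Here $\mathrm{He}_q$ is the Hermite polynomial, with $\mathbb E\,\mathrm{He}_q(\gamma_1)^2=q!$. Insert this identity in (D.3), with $\omega$ replaced by $\nabla$. Lemma 2.2 at order $j$, Cauchy–Schwarz, (D.5) and $V\ge1/2$ yield

$$\|\langle Q_j,B_j\rangle\|_{L^2(P_0)}\le C\sum_{q+2l=j}\Big(\frac2d\Big)^{q/2}\Big(\frac{10}\eta\Big)^l\prod_{k=1}^l\frac k{d+2k-2}.$$

Each factor in the product is at most $\min(1,k/d)$. The product is therefore at most $r!\,d^{-\min(l,r)}$. If $j\ge r$, then $q/2+\min(l,r)\ge r/2$. The sum has at most $2^{j/2}$ terms, so

$$\|\langle Q_j,B_j\rangle\|_{L^2(P_0)}\le C\,r!\,(20/\eta)^{j/2}\,d^{-r/2}\qquad(j\ge r). \tag{D.6}$$

Taking $j=r$ and using (D.4) gives

$$\lambda_r(\zeta)\le J_\zeta(B_r)/|B_r|^2\le C_{r,\eta}\,d^{-\lfloor r/2\rfloor}.$$

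### D.4 The hard pair

For $1\le k\le r$, let

$$\theta_k=\cos\frac{2k\pi}r,\qquad\theta'_k=\cos\frac{(2k+1)\pi}r .$$

Averaging over $r$ equally spaced angles integrates trigonometric polynomials of degree below $r$ exactly. Thus $m_j(\theta)=m_j(\theta')$ for $j<r$, and $m_1(\theta')=0$. One coordinate of $\theta$ equals one, while every coordinate of $\theta'$ is at most $\cos(\pi/r)$. Hence

$$d_{\rm eq}(\theta,\theta')\ge2\sin^2(\pi/(2r))>2\varepsilon .$$

Since $\beta\sqrt{20/\eta}\le1/2$, Lemma 2.2 and (D.6) give

$$\|L_\theta-L_{\theta'}\|_{L^2(P_0)}\le2\sum_{j\ge r}\beta^j\|\langle Q_j,B_j\rangle\|_{L^2(P_0)}\le C_{r,\eta}\,\beta^rd^{-r/2}.$$

For $s=s(Z;\theta')$ we have $\mathbb E\,s=0$ and $\mathbb E\|s\|^2\le2$. Jensen's inequality in $Z$ gives

$$L_{\theta'}=\mathbb E\Big[\exp\Big(\frac{\beta\langle s,\gamma\rangle}{\sqrt V}-\frac{\beta^2\|s\|^2}{2V}\Big)\,\Big|\,\zeta\Big]\ge e^{-2\beta^2}.$$

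Consequently,

$$D_{\rm KL}(P_{\theta,\beta}\|P_{\theta',\beta})\le\int\frac{(L_\theta-L_{\theta'})^2}{L_{\theta'}}\,dP_0\le C_{r,\eta}\,\beta^{2r}d^{-r}.$$

The lower bound follows from (D.1). ∎

## E Applications to orders two and three

In this appendix, $V$ is the variable in (4.1) with $\eta=1/2$, and $p$ is its density.

### E.1 Proof of Theorem 5.1

The first two moments of the signals agree. Put $T=M_3(\theta)-M_3(\theta')$. Let $C_\theta$ be the circulant matrix with columns $\mathcal T_a\theta$. Its singular values are $|(\mathcal F\theta)_k|$.

**Gaussian noise.** Let $P=(C_\theta C_\theta^\top)^{1/2}$. This matrix is circulant, and $\kappa I\preceq P\preceq I$. Write $\theta=P\phi$ and $\theta'=P\phi'$. The shifts of $\phi$ form an orthonormal basis, as do those of $\phi'$. With $c_a=\langle\phi,\mathcal T_a\phi'\rangle$, we have $\sum_ac_a^2=1$ and

$$\|M_3(\phi)-M_3(\phi')\|_F^2=\frac2d\Big(1-\sum_ac_a^3\Big)\ge\frac2d\big(1-\max_ac_a\big)=\frac{d_{\rm eq}(\phi,\phi')^2}d .$$

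Now $T=P^{\otimes3}(M_3(\phi)-M_3(\phi'))$ and $d_{\rm eq}(\phi,\phi')\ge d_{\rm eq}(\theta,\theta')$. Hence $\|T\|_F^2\ge4\kappa^6\varepsilon^2/d$.

Both signals have norm at most one. By (D.2), the means of $\langle H_3(Y),T\rangle$ under the two parameters differ by $\beta^3\|T\|_F^2$, and its variances are at most $C\|T\|_F^2$. A median-of-means test gives the stated upper bound.

**A family of skewed densities.** Define the real Schwartz functions

$$k_t(x)=\frac1{2\pi}\int\exp\big(-i\omega x-\omega^2/2-it\omega^3\big)\,d\omega .$$

They satisfy $\partial_tk_t=-k_t'''$, and $k_0$ is the standard Gaussian density. For $|t|\le1/24$, shift the contour to $\omega=u-2i\operatorname{sign}(x)$. The integrand is then bounded by $Ce^{-2|x|}e^{-u^2/4}$. Dominated convergence gives

$$\int|k_t(x)-k_0(x)|\,e^{|x|}\,dx\to0\qquad\text{as }t\to0 .$$

Let $\nu(x)=e^{-|x|}/2$ and $f_t=\nu*k_t$. Since $e^{-|y|}\le\nu(x-y)/\nu(x)\le e^{|y|}$, there is an absolute $t_0>0$ such that $c\nu\le f_t\le C\nu$ for $|t|\le t_0$.

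The Fourier transform of $f_t$ is $\exp(-\omega^2/2-it\omega^3)/(1+\omega^2)$. Thus, for $|t|\le t_0$, the function $f_t$ is a probability density with mean zero, variance three and exponential tails. Integration by parts gives, for $\varphi\in C_b^\infty(\mathbb R^d)$,

$$\partial_t\int\varphi\,f_t^{\otimes d}=\int\Big(\sum_a\partial_a^3\varphi\Big)f_t^{\otimes d}. \tag{E.1}$$

**The noise.** Given $V$, let $W$ have density $f_t^{\otimes d}$ with $t=2t_0(V-1)$. Let $W'$ be an independent copy of $W$, and take $\gamma$ independent of both. Set

$$\xi=\tfrac14(C_\theta W+C_{\theta'}W')+\Sigma^{1/2}\gamma,\qquad\Sigma=I-\tfrac38P^2\succeq\tfrac58I .$$

This noise is regular and white. It is shift invariant because $W$ and $W'$ are exchangeable and all the matrices are circulant.

Condition on $(W',\gamma)$ and regard $g(\xi)$ as a function $\varphi$ of $W$. The chain rule gives

$$\sum_a\partial_a^3\varphi=\frac d{64}\,\langle M_3(\theta),\nabla^3g(\xi)\rangle .$$

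Apply (E.1) and integrate by parts in $V$ to obtain

$$\mathbb E\langle M_3(\theta),\nabla^3g(\xi)\rangle=-\frac{32}{t_0\,d}\,\mathbb E\Big[g(\xi)\,\frac{p'}p(V)\Big].$$

The same argument applies to $\theta'$ through $W'$. By Cauchy–Schwarz and (D.5), $J_\xi(T)\le C/d^2$.

By Lemma 2.2, the divergence expansion of [3, Proposition 2.5] applies. It gives

$$D_{\rm KL}(P_{\theta,\beta}\|P_{\theta',\beta})=\tfrac12\beta^6J_\xi(T)+O(\beta^7).$$

The lower bound follows from (D.1). ∎

### E.2 Proof of Proposition 5.2

A unit vector is an admissible tuple of $1\times1$ matrices. Hence $\|T\|_{\rm cb}\ge\|T\|_{\rm op}$, and Theorem 2.4 with $r=2$ gives the lower bound.

For the upper bound, assume $T\ne0$ and take

$$\xi=\Sigma^{1/2}\gamma,\qquad\Sigma=I+(V-1)\,T/\|T\|_{\rm op}.$$

This noise is regular and white. The heat equation and integration by parts in $V$ give

$$\tfrac12\,\mathbb E\langle T,\nabla^2g(\xi)\rangle=-\|T\|_{\rm op}\,\mathbb E\Big[g(\xi)\,\frac{p'}p(V)\Big].$$

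By Cauchy–Schwarz and (D.5), $J_\xi(T)\le C\|T\|_{\rm op}^2$. ∎
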